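# When Can the Tree Be Found? An Exact Threshold for Topology Inference under Bounded Conditional Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for inferring a multicast tree from end-to-end loss usually require links to be independent, or conditionally independent. We assume only that the probability that a link drops an arriving probe, conditional on anything outside the subtree it feeds, lies between two constants $0<a<b<1$. We prove that the receiver distribution always determines the tree if and only if $a\ge b^2/(1-b)$. Strictly above this threshold, a polynomial-time algorithm that is given $a$ and $b$ recovers trees of bounded height from logarithmically many probes. It needs no stationarity, provided the bounds hold given the past. Below the threshold, the ambiguity in the tree is bounded if $b<1/2$ and unbounded otherwise. For no $a<b$ do pairwise receiver statistics suffice on all trees.

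## Index Terms

Network tomography, topology inference, spatial dependence, identifiability, phase transition, sample complexity.

## I. INTRODUCTION

Network tomography seeks to learn about the interior of a network from observations made at its edge. In multicast loss tomography, a source sends probes down an unknown tree, and each of $m$ receivers notes which ones arrive. Receivers that lose the same probes are presumed to share a link, and the tree is assembled from such coincidences. This reasoning is sound when links are independent [2], [3]. When they are not, two links that fail together can pass for one shared link.

Bowden and Veitch [1] asked which spatial dependencies leave the topology identifiable. They showed that almost all *Jump Independent* (JI) models do. In these models siblings may be dependent, but once a probe reaches a node, its fate below that node is independent of its fate elsewhere. This is still an exact independence assumption. On a binary tree it confines the receiver distribution to a set of dimension $2m-1$, in a space of dimension $2^m-1$.

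This paper removes independence assumptions altogether. Each link may depend on the rest of the tree in any way and at any distance, as long as its conditional loss probability stays in an interval $[a,b]$. We call these *Bounded Loss* (BL) models. They have full dimension on every tree.

Our first contribution is to determine exactly when this class has identifiable topologies. For $0<a<b<1$, the condition is

$$a\ \ge\ a^*:=\frac{b^2}{1-b}.$$

It does not involve the size, height or degrees of the tree. For example, if $b=1\%$, an adversary may vary every conditional loss rate by a factor of 99 without hiding the tree, and no larger factor is safe. We also find a second transition at $b=1/2$, beyond which even approximate identification fails.

Our second contribution is an algorithm, *Witness Topology Discovery* (WTD), which is correct throughout the identifiable region. For $a>a^*$ it works from finite data, including non-stationary data, if the bounds hold conditionally on earlier observations. When $a\ge2a^*$ and the height is at most $1/b$, it needs $O(a^{-1}\log m)$ probes. This order is optimal even for independent links.

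Our third contribution shows that a method of this kind has to look at large groups of receivers. For every $a<b$ there are BL models on different trees that agree on the joint distribution of any $m^\kappa$ receivers, where $\kappa>0$ depends only on $a$ and $b$.

Section II discusses the model and earlier work, and Section III fixes notation. Section IV defines BL models and states the threshold theorem. Section V develops WTD, which proves sufficiency, and Section VI proves necessity. Section VII treats low-order statistics, and Section VIII concludes.

## II. MOTIVATION FOR THE MODEL AND RELATION TO EARLIER WORK

### A. Dependence without Structure

Shared equipment, cross traffic, congestion control and centralized reconfiguration can all couple links that are far apart. An observer who does not know the topology is unlikely to know which links are coupled. It is therefore useful to have an assumption that limits the strength of the dependence and leaves its pattern free.

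Conditional bounds do this, and they are preserved by averaging. Suppose a hidden load variable sets the loss rates of all links within $[a,b]$, and drops are independent given the load. The result is a BL model, whatever the distribution of the load. It is generally not a JI model.

Neither class contains the other. JI models allow siblings to fail together almost as often as they fail at all, which a small $b$ forbids.

### B. Related Work

Ratnasamy and McCanne [2] and Duffield et al. [3] introduced and analysed bottom-up grouping for independent links. From them we take the use of the event that some receiver in a group gets the probe. Ghita et al. [4] allow correlated sets of links, but the topology and the sets are known in advance. For delay measurements, Bhamidi et al. [5] obtain polylogarithmic sample bounds on trees and Smith et al. [6] recover general routing, both with independent links.

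The closest work is [1]. We use its notions of topological determinism and certain paternity, and its practice of conditioning on arrival at a node. Its algorithm SLTD2 tests exact equalities between pairwise statistics, and inference from finite data is left open there.

Ni and Tatikonda [7] show that neighbor joining on binary trees tolerates errors in pairwise distances below half the shortest link length. This protects a neighborhood of each independent model. By Theorem 6, neither this method nor SLTD2 is correct on the whole of any BL class. That theorem does not apply to the group statistics of [2], [3], whose published analysis assumes independence.

Several ideas come from outside networking. Conditional bounds are familiar from Santha–Vazirani sources [8] and finite-energy percolation [9]. Moitra et al. [10] show that an adversary can move the threshold for estimating the root state of a tree. In phylogenetics, mixtures on one tree can mimic another [11], and identifiability of mixtures is dual to the existence of linear tests [12]. The score in Section V is a linear test in that sense. Mossel and Steel [13] find a sample complexity transition at $1/2$ for independent percolation characters. Koehler and Mossel [14] prove that low-degree statistics can fail for root reconstruction. To our knowledge, no identifiability threshold was known for loss tomography under conditional bounds.

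## III. NOTATION: TREES, CLADES AND LOSS

We largely follow [1]. A tree $T$ has a root $0$ with one child, and a set $R$ of $m\ge2$ labelled leaves, the receivers. Every other node has at least two children. The parent of $k$ is $f(k)$, and link $k$ joins $f(k)$ to $k$. The *height* is the largest number of links on a path from the root. We write $j\wedge k$ for the lowest common ancestor of $j$ and $k$.

The *subtree of $k$* consists of $k$ and its descendants. For $k\ne0$, the receivers in it form the *clade* $R(k)$. A tree is determined by its clades. For a set $C$ of nodes, $R(C)$ is the union of their clades.

Let $Z_k=1$ if link $k$ would pass the probe, and $Z_k=0$ otherwise. Arrival at node $k$ is indicated by $X_k=X_{f(k)}Z_k$, with $X_0=1$. Only $\mathbf X_R$ is observed. A set of receivers is *silent* if none of them gets the probe, and *active* otherwise. An event is *external to $k$* if it is determined by the $X_j$ with $j$ outside the subtree of $k$.

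A *model* is a tree together with a distribution of $\mathbf Z$. It is *classical* if the $Z_k$ are independent. Two models are *measurement equivalent* if they give $\mathbf X_R$ the same distribution.

**Definition 1** ([1]). A class is *topologically determinate* if any two measurement equivalent models in it have the same tree.

In [1] every value of $\mathbf Z$ has positive probability. Our positive results do not need this, and all our counterexamples satisfy it.

## IV. BOUNDED LOSS MODELS

### A. Definition and Threshold

Throughout, $0<a<b<1$, and

$$\alpha=\frac a{1-a},\qquad \beta=\frac b{1-b},\qquad \alpha^*=\frac{a^*}{1-a^*}.$$

We will often use the identities

$$a^*=b\beta=(1-b)\beta^2=\beta-b .$$

**Definition 2** (Bounded Loss models). A model belongs to $\mathcal M_{\rm BL}(a,b)$ if, for every link $k$ and every event $E\subset\{X_{f(k)}=1\}$ external to $k$,

$$a\Pr(E)\le \Pr(E,\,X_k=0)\le b\Pr(E). \tag{1}$$

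An equivalent form is

$$\alpha\Pr(E,\,X_k=1)\le\Pr(E,\,X_k=0)\le\beta\Pr(E,\,X_k=1). \tag{2}$$

The lower bounds extend to all $E$ external to $k$, since $X_{f(k)}=0$ forces $X_k=0$. Applying the upper bound from the root downwards shows that any set of receivers whose paths contain $\ell$ links in total all get the probe with probability at least $(1-b)^\ell$.

On a fixed tree with $n$ links, (1) is a finite system of linear inequalities, so the class is convex. A classical model with loss rates in $(a,b)$ satisfies all the non-vacuous inequalities strictly. Hence the class has the full dimension $2^n-1$.

**Theorem 1** (Exact threshold). *For $0<a<b<1$, the class $\mathcal M_{\rm BL}(a,b)$ is topologically determinate if and only if $a\ge b^2/(1-b)$. The same holds if the class is restricted to binary trees.*

The proof is completed in Section VI-D. Note that $a^*\le a<b$ forces $b<1/2$.

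### B. Fundamental Property and Coarse Identifiability

**Lemma 1** (Fundamental property). *Assume a BL model with $b<1/2$. Let $k_1,\dots,k_r$ have disjoint clades. If $E$ is external to every $k_i$ and implies that every $f(k_i)$ is reached, then*

$$\Pr\big(E,\ R(k_1)\cup\dots\cup R(k_r)\text{ silent}\big)\le\beta^r\Pr(E).$$

*Proof.* The statement for several nodes follows from the statement for each of them, because the silence of earlier clades is external to the next node and can be added to $E$.

For a single node $k$, use induction from the leaves. At a leaf the bound is $b\le\beta$. Otherwise apply the statement to two children of $k$ and the event $E\cap\{X_k=1\}$. Since $\beta<1$,

$$\Pr(E,\ R(k)\text{ silent})\le\Pr(E,X_k=0)+\beta^2\Pr(E,X_k=1)\le\big(b+(1-b)\beta^2\big)\Pr(E)=\beta\Pr(E).\quad\square$$

**Proposition 1** (Bounded ambiguity). *Let $b<1/2$. If two models in $\mathcal M_{\rm BL}(a,b)$ are measurement equivalent, then every clade of one is a union of at most $\ln a/\ln\beta$ clades of the other.*

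*Proof.* The clade $R$ is common to both trees, and $\ln a/\ln\beta>1$. Let $S\ne R$ be a clade of the first tree, and let $E$ be the event that every receiver outside $S$ gets the probe. By (1), $\Pr(S\text{ silent}\mid E)\ge a$.

Partition $S$ into the maximal clades of the second tree that it contains, say $r$ of them. The parent of each has a receiver outside $S$ below it, so $E$ implies that these parents are reached. Lemma 1 gives $a\le\beta^r$. $\square$

This already proves determinism when $a>\beta^2=a^*/(1-b)$. It does not reach the threshold, and it conditions on an event whose probability can be exponentially small in $m$. The next section removes both defects.

## V. A TOPOLOGY DISCOVERY ALGORITHM FOR BL MODELS

In this section $a\ge a^*$, and

$$\gamma=(a-a^*)(1-\beta^2)\ge0 .$$

### A. Detecting a Shared Link

Suppose the subtrees of $j$ and $k$ are known and disjoint, and put $U=R(j)\cup R(k)$. We compare the frequency with which $U$ is silent to the frequency with which it is nearly silent.

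Attach $j$ and $k$ to a virtual node $*$, with $R(*)=U$. A *random descent* $v_0=*,v_1,v_2,\dots$ moves to a uniformly chosen child at each step, and stops at a leaf. It is independent of the probe.

**Definition 3** (Score). If $U$ is silent, set $\psi_{j,k}=0$. Otherwise let $Q\ge1$ be the number of nodes $v_i$ on the descent for which $U\setminus R(v_i)$ is silent, and let $\psi_{j,k}$ be the average of $(1-a)^{-Q}$ over the descent.

The score can be computed recursively over nodes with active clades. Set $\psi_v=1/(1-a)$ if $v$ is a leaf or has at least two active children. If $c$ is the only active one among the $r$ children of $v$, set

$$\psi_v=\frac{\psi_c+r-1}{r(1-a)} .$$

Then $\psi_{j,k}=\psi_*$. Since $r\ge2$ and $a<1/2$, induction gives

$$0\le\psi_{j,k}\le\frac1{1-2a}. \tag{3}$$

**Lemma 2** (Shared link test). *Assume a BL model with $a\ge a^*$. Let $E$ be an event of positive probability determined by receivers outside $U$.*

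*(i) If $E$ is determined by receivers outside $R(j\wedge k)$, then $\mathbb E[\psi_{j,k}\mid E]\le1$.*

*(ii) If $E$ implies that both $f(j)$ and $f(k)$ are reached, then $\mathbb E[\psi_{j,k}\mid E]>1+\gamma$.*

*Proof.* Define

$$z=\Pr(E,\ U\text{ silent}),\qquad e_v=\Pr(E,\ U\text{ silent},\ X_v=1)$$

for nodes $v$ of the true tree. For $v=*$, or $v$ in either subtree, define

$$u_v=\Pr(E,\ R(v)\text{ active},\ U\setminus R(v)\text{ silent}).$$

Let $\bar u_i$ be the average of $u_{v_i}$ over the descent, where $u_{v_i}=0$ after the descent has stopped. We have $\Pr(E)=z+u_*$ and $(1-a)^{-Q}=1+\sum_{i=0}^{Q-1}\alpha(1+\alpha)^i$. Therefore

$$\mathbb E\big[(\psi_{j,k}-1)\mathbf 1_E\big]=\sum_{i\ge0}\alpha(1+\alpha)^i\,\bar u_i-z. \tag{4}$$

Take $v$ in either subtree. The event $E\cap\{U\setminus R(v)\text{ silent}\}\cap\{X_{f(v)}=1\}$ is external to $v$. Its parts with $X_v=1$ and $X_v=0$ have probabilities $e_v+u_v$ and $e_{f(v)}-e_v$ respectively. By (2),

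$$(1+\alpha)e_v+\alpha u_v\le e_{f(v)}\le(1+\beta)e_v+\beta u_v .$$

At a leaf in $U$ we have $e_v=0$. Iterating along any descent gives

$$\sum_{i\ge1}\alpha(1+\alpha)^{i-1}u_{v_i}\ \le\ e_{f(v_1)}\ \le\ \sum_{i\ge1}\beta(1+\beta)^{i-1}u_{v_i}, \tag{5}$$

where $f(v_1)$ is the parent in the true tree.

*Part (i).* Put $s=j\wedge k$. The event $E$ is external to $s$, so (2) gives $z-e_s\ge\alpha(e_s+u_*)$. Also $e_s\ge e_{f(v_1)}$, because $s$ is $f(v_1)$ or an ancestor of it. With (5), this yields

$$z\ge\sum_{i\ge0}\alpha(1+\alpha)^iu_{v_i}.$$

Average over the descent and apply (4).

*Part (ii).* Now $e_{f(v_1)}=z$, so (5) gives

$$z\le\sum_{i\ge1}\beta(1+\beta)^{i-1}\bar u_i. \tag{6}$$

We next show that the $\bar u_i$ decay geometrically. Let $c,c'$ be distinct children of $v$, where $v$ is $*$ or lies in either subtree. Let $t$ be the probability that $E$ occurs, both $R(c)$ and $R(c')$ are active, and the rest of $U$ is silent. Consider the event

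$$E\cap\{R(c)\text{ active}\}\cap\{U\setminus(R(c)\cup R(c'))\text{ silent}\}.$$

It has probability $u_c+t$ and is external to $c'$. It implies that $f(c')$ is reached: by hypothesis if $v=*$, and otherwise because $R(c)$ is active. Lemma 1 gives $u_c\le\beta(u_c+t)$, and likewise $u_{c'}\le\beta(u_{c'}+t)$. Since $u_c+u_{c'}+t\le u_v$, adding these gives

$$u_c+u_{c'}\le\frac{2\beta}{1+\beta}\,u_v=2b\,u_v .$$

Averaging over pairs of children shows that $\bar u_{i+1}\le b\,\bar u_i$.

Thus $\bar u_i/b^i$ is nonincreasing and eventually zero. Its first term is positive, since Lemma 1 gives $u_*\ge(1-\beta^2)\Pr(E)$. Hence $(\bar u_i)$ is a nonzero, nonnegative combination of the sequences $(b^i\mathbf 1_{i\le\ell})$, $\ell\ge0$.

Put $\rho=b/(1-a^*)$, so that $\rho<\beta<1$. For each $\ell\ge 0$,

$$\sum_{i=1}^{\ell}\beta(1+\beta)^{i-1}b^i=\frac{a^*}{1-\beta}\,(1-\beta^{\ell})\ <\ \frac{a^*}{1-\beta}\,(1-\rho^{\ell+1})=\sum_{i=0}^{\ell}\alpha^*(1+\alpha^*)^ib^i .$$

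Together with (6), this gives $z<\sum_{i\ge0}\alpha^*(1+\alpha^*)^i\bar u_i$. Since $\alpha\ge\alpha^*$, the right side of (4) exceeds $(\alpha-\alpha^*)u_*$, which is at least $\gamma\Pr(E)$. $\square$

### B. Finding Sibling Sets: Certain Paternity for BL Models

Two receivers suffice to witness the event in Lemma 2(ii). For receivers $w,w'\notin U$, possibly equal, say that $(w,w')$ *separates* $j$ and $k$ if

$$\mathbb E\big[(\psi_{j,k}-1-\gamma/2)\,X_wX_{w'}\big]>0. \tag{7}$$

Lemma 2 gives two rules, which are valid even when $\gamma=0$.

- **(S1)** If $w,w'\notin R(j\wedge k)$, then $(w,w')$ does not separate $j$ and $k$.
- **(S2)** If $w\in R(f(j))$ and $w'\in R(f(k))$, then $(w,w')$ separates $j$ and $k$.

We have no guarantee for other witnesses, and we do not know in advance which witnesses the rules cover. The following construction is correct whatever the other tests return.

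A *frontier* is a set $B$ of non-root nodes whose clades partition $R$. An *available sibling set* is a subset of $B$ that consists of all the children of some branch node. Every branch node strictly above $B$ has an available sibling set below it: take the children of a deepest node in its subtree that is strictly above $B$.

For distinct $j,k\in B$, let

$$C_{j,k}=\{j,k\}\cup\big\{i\in B\setminus\{j,k\}:\ (w,w)\text{ separates }j\text{ and }k\text{ for some }w\in R(i)\big\}.$$

Call the pair $\{j,k\}$ *closed* if it is not separated by any $(w,w')$ with both $w,w'\notin R(C_{j,k})$.

**Proposition 2** (Certain paternity). *Suppose the tests obey (S1) and (S2), and $|B|\ge2$. Then a closed pair exists. If $\{j,k\}$ minimizes $|C_{j,k}|$ among closed pairs, then $C_{j,k}$ is an available sibling set.*

*Proof.* Let $J$ be an available sibling set, and take distinct $j,k\in J$. Every receiver of $R(J)\setminus U$ separates them by (S2). No pair of receivers outside $R(J)$ does so, by (S1). Hence $C_{j,k}=J$ and the pair is closed.

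Now let $\{j,k\}$ be any closed pair. At least one of $R(f(j))$ and $R(f(k))$ lies within $R(C_{j,k})$, since otherwise (S2) would provide separating witnesses outside it. So $C_{j,k}$ contains an available sibling set $J$. As $J$ itself arises from a closed pair, minimality forces $C_{j,k}=J$. $\square$

### C. WTD

---

**ALGORITHM 1: Witness Topology Discovery (WTD)**

**Input:** receivers $R$; bounds $a,b$; the distribution of $\mathbf X_R$.

1. Set $B\leftarrow R$.
2. While $|B|>1$:
   - use (7) to find all the sets $C_{j,k}$ and all closed pairs;
   - if no pair is closed, return $\emptyset$;
   - let $C$ be a smallest set $C_{j,k}$ arising from a closed pair;
   - create a node $v$ with children $C$, and set $B\leftarrow(B\setminus C)\cup\{v\}$.
3. Attach the remaining node to a root $0$.

**Output:** the resulting tree.

---

**Theorem 2** (Correctness of WTD). *If $a\ge a^*$, then WTD returns the tree of every model in $\mathcal M_{\rm BL}(a,b)$.*

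*Proof.* Initially $B$ is a frontier and the subtrees of its members are known. The scores depend only on those subtrees and on $\mathbf X_R$, so the tests can be evaluated. By Proposition 2, the new node is a true node with its true children. The invariant is preserved and $|B|$ decreases. $\square$

### D. Finite Data

Given $N$ probes, replace the expectation in (7) by the sum over the probes.

**Theorem 3** (Finite data). *Let $a>a^*$, $\varepsilon=(1-2a)\gamma$ and $0<\delta<1$. Suppose that, conditionally on all earlier observations, each probe satisfies (1) on a fixed tree $T$ and reaches any two given receivers with probability at least $\pi$. If*

$$N\ge\frac{64\,a}{\pi\,\varepsilon^2}\,\ln\frac{2m^4}{\delta},$$

*then WTD returns $T$ with probability at least $1-\delta$, using $O(m^4N+m^5)$ arithmetic operations.*

The proof is in the Appendix. The distribution may change with every probe, and may be chosen in response to earlier observations.

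On a tree of height $h$, one can always take $\pi=(1-b)^{2h}$. If $a\ge2a^*$, then $b<1/3$ and $\varepsilon\ge a/8$. If also $h\le1/b$, then $\pi\ge(2/3)^6$, and $O(a^{-1}\log(m/\delta))$ probes suffice. The following coupon-collector bound, of the kind used in [13], shows that this is the right order for fixed $\delta\le 1/2$.

**Proposition 3.** *Let $m\ge4$ be even. Suppose links and probes are independent and every loss rate is $a$. A method that recovers every tree of height at most 3 with probability at least $1/2$ needs $N\ge\frac{1-a}{a}\ln(m/3)$.*

This is also proved in the Appendix.

## VI. MEASUREMENT EQUIVALENCE BELOW THE THRESHOLD

To hide a link, we make the silence of its clade less likely. An abrupt reweighting would change the conditional loss rates near the leaves too much. We therefore let the weight vary gradually with the depth that the probe reaches.

### A. Cores, Bushes and Reweighting

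Let $K$ be a tree with leaves $1,\dots,r$, called the *core*. Form $K[D]$ by making each leaf $i$ the top of a complete binary tree with levels $1,\dots,D$. Those nodes, with the links entering them, form *bush $i$*. The remaining links are *inner* links. A bush is *fed* if the parent of its top node is reached. Receivers are labelled by bush and position, so all cores on the same leaves give the same receiver set.

Let $P$ be the classical model on $K[D]$ in which every loss rate is $b$. In this section $\mathbb E$ denotes expectation under $P$. The probability $q_\ell$ that the probe fails to reach level $\ell$ of a fed bush satisfies

$$q_0=0,\qquad q_\ell=b+(1-b)q_{\ell-1}^2 .$$

It increases to the smallest fixed point, $q=\min(\beta,1)$.

Let $t_i\in[0,1]$ be the deepest level reached in bush $i$, divided by $D$, with $t_i=0$ if no level is reached. Let $\omega_i=\mathbf 1\{t_i=1\}$ indicate that the bush is active. For a positive function $G$ on $[0,1]^r$, let $P^G$ be the model whose density with respect to $P$ is proportional to $G(t)$.

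Put $d=\lceil\sqrt D\rceil$ and $p_D=1-q_d^2$. As $D\to\infty$, we have $d/D\to0$ and $p_D\to1-q^2$.

**Lemma 3** (Reweighting).

*(i) Under $P^G$, given $\omega$, the receiver patterns of the active bushes are independent. Each is distributed as for a classical bush with loss rate $b$, conditioned to be active. This remains true if the loss rates of inner links are changed.*

*(ii) For every $i$ and $\omega$, $\ \mathbb E[\,|t_i-\omega_i|\mid\omega]\le d/D+(q_D-q_d)/b$, which tends to $0$.*

*(iii) Fix a link $k$ and a possible value $y$ of the variables $X_j$ outside its subtree, with $X_{f(k)}=1$. Let $t^0$ be the value of $t$ determined by $y$ and $X_k=0$. Then*

$$\frac{P^G(X_k=0\mid y)}{P^G(X_k=1\mid y)}=\beta\,\frac{G(t^0)}{\mathbb E[G(t)\mid y,X_k=1]}. \tag{8}$$

*Under $P$, given $y$ and $X_k=1$, we have $t\ge t^0$. Moreover, for any two coordinates, the probability that at least one exceeds its value in $t^0$ by more than $d/D$ is at most $p_D$.*

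*Proof.* Given the inner links, the fed bushes are independent under $P$. For an active bush, conditioning on $t$ reveals only that it is active. Reweighting by a function of $t$ does not change distributions given $t$. This proves (i).

In (ii), the difference is zero unless bush $i$ is fed and silent. Given that it is, the probability of reaching level $d$ is $(q_D-q_d)/q_D$, and $q_D\ge b$.

Formula (8) holds because, under $P$, the links at and below $k$ are independent of $y$. Passing link $k$ can only increase $t$. If $k$ is at level $\ell$ of bush $i$, then only $t_i$ can change, and $t_i^0\ge(\ell-1)/D$. An increase of more than $d/D$ requires the probe to travel $d$ levels below $k$, which has probability at most $1-q_d^2$. If $k$ is an inner link, such an increase requires the links of the bush concerned to pass the probe to level $d$. The probability that this holds in at least one of two bushes is again $1-q_d^2$. $\square$

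If $G$ is nondecreasing in each coordinate, then (8) is at most $\beta$. To place $P^G$ in $\mathcal M_{\rm BL}(a,b)$, it then suffices to show that (8) is always at least $\alpha$.

### B. Hiding a Link

**Theorem 4.** *Let $b<1/2$ and $a<a^*$. Then $\mathcal M_{\rm BL}(a,b)$ contains a classical model that is measurement equivalent to three other members of the class, on three distinct binary trees.*

*Proof.* Take the core in which the child $o$ of the root has children $o'$ and $3$, and $o'$ has children $1$ and $2$. Use the weight

$$G(t)=\lambda+(1-\lambda)\max(t_1,t_2).$$

We first choose $\lambda$ so that link $o'$ becomes invisible. Condition on $X_o=1$. Under $P$, each nonzero value of $(\omega_1,\omega_2)$ has $1-b$ times the probability it would have without that link, and $G=1$ on these events. The event $\omega_1=\omega_2=0$ has weighted probability

$$\lambda\big(b+(1-b)q_D^2\big)+(1-\lambda)\eta_D,\qquad \eta_D=\mathbb E\big[\max(t_1,t_2)\mathbf 1_{\omega_1=\omega_2=0}\mid X_o=1\big].$$

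This equals $(1-b)q_D^2$ when

$$\lambda=\frac{(1-b)q_D^2-\eta_D}{b+(1-b)q_D^2-\eta_D}. \tag{9}$$

By Lemma 3(ii), $\eta_D\to0$. Hence $\lambda\to(1-b)\beta^2/\beta=b$, and $\lambda\in(0,1)$ for large $D$. Given $X_o=1$, bush 3 is independent of the other bushes and of $G$. So under $P^G$, given $X_o=1$, the three bushes are independently silent with probability $q_D$ each.

We now check the loss bounds. Write $G_0=G(t^0)\ge\lambda$. By Lemma 3(iii),

$$\mathbb E[G(t)\mid y,X_k=1]\le G_0+(1-G_0)p_D+d/D .$$

The ratio of $G_0$ to the right side increases with $G_0$. Therefore, for every $k$ and $y$, (8) is at least

$$\frac{\beta\lambda}{\lambda+(1-\lambda)p_D+d/D}\ \longrightarrow\ \frac{\beta b}{b+(1-b)(1-\beta^2)}=\frac{a^*}{1-a^*}=\alpha^*.$$

Since $\alpha<\alpha^*$, we have $P^G\in\mathcal M_{\rm BL}(a,b)$ for large $D$.

Finally, consider the classical model in which all three bushes hang directly from $o$. Give link $o$ the loss rate $P^G(X_o=0)$, which lies in $[a,b]$, and give every other link the rate $b$. This model has the same distribution of $\omega$ as $P^G$, so the two are measurement equivalent by Lemma 3(i). The classical model is invariant under permutations of the bushes, and permuting them in $P^G$ gives the three binary trees. $\square$

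### C. Hiding the Whole Core

**Theorem 5.** *Let $b\ge1/2$, $a<b$ and $r\ge3$. For all large $D$, the trees $K[D]$, as $K$ ranges over all cores with leaves $1,\dots,r$, carry models in $\mathcal M_{\rm BL}(a,b)$ that are all measurement equivalent.*

*Proof.* Here $q=1$, so $s=1-q_D$ and $p_D$ both tend to zero. Fix a core, and let $\xi_i$ indicate that bush $i$ is fed. With $|\omega|=\sum_i\omega_i$, we have $P(\omega)=s^{|\omega|}\chi_D(\omega)$, where

$$\chi_D(\omega)=\mathbb E\Big[\prod_{i:\,\omega_i=1}\xi_i\prod_{i:\,\omega_i=0}(1-s\xi_i)\Big]\ \longrightarrow\ \chi(\omega)=\mathbb E\prod_{i:\,\omega_i=1}\xi_i .$$

The limit lies in $(0,1]$ and is nonincreasing in $\omega$.

Take $G$ to be multilinear, so that it is specified by its vector $g$ of values on $\{0,1\}^r$. By Lemma 3(ii), the linear map $g\mapsto(\mathbb E[G(t)\mid\omega])_\omega$ tends to the identity. For large $D$ we can therefore solve

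$$\mathbb E[G(t)\mid\omega]=2^{|\omega|}/\chi_D(\omega)\qquad\text{for all }\omega .$$

The solution $g$ tends to $2^{|\omega|}/\chi(\omega)$, which is at least 1 and strictly increasing in each coordinate. So for large $D$, the function $G$ is at least $1/2$, nondecreasing, and Lipschitz with a constant independent of $D$.

By Lemma 3(iii), $\mathbb E[t_i-t_i^0\mid y,X_k=1]\le d/D+p_D\to0$. Hence (8) tends to $\beta$ uniformly in $k$ and $y$, and $P^G\in\mathcal M_{\rm BL}(a,b)$ for large $D$. There are finitely many cores, so one lower bound on $D$ serves for all of them.

For every core, $P^G(\omega)$ is proportional to $(2s)^{|\omega|}$. Lemma 3(i) now gives measurement equivalence. $\square$

A clade made of $r-1$ bushes is a union of no fewer than $r-1$ clades of the tree with a star core. Thus no bound like that of Proposition 1 holds when $b\ge1/2$, however close $a$ is to $b$.

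### D. The Three Regimes

*Proof of Theorem 1.* If $a\ge a^*$, Theorem 2 recovers the tree from the receiver distribution. If $a<a^*$, Theorem 4 (for $b<1/2$) or Theorem 5 (for $b\ge1/2$) gives measurement equivalent models on distinct binary trees. $\square$

| Parameters, with $a<b$ | What the receiver distribution determines |
|---|---|
| $a\ge b^2/(1-b)$ | The tree, always |
| $a<b^2/(1-b)$ and $b<1/2$ | Not always the tree, but each clade is a union of at most $\ln a/\ln\beta$ clades of any alternative |
| $b\ge1/2$ | In the worst case, nothing about a core of arbitrary size |

TABLE I. Identifiability in $\mathcal M_{\rm BL}(a,b)$.

Two variations show that the scale $b^2$ does not come from deep trees or from our choice of conditioning.

**Example 1** (Three receivers). Take $D=1$ in the proof of Theorem 4. Then $\eta_1=0$ and $q_1=b$, so (9) gives $\lambda=b(1-b)/(1+b-b^2)$. Since $\lambda\le G\le1$, (8) is at least $\beta\lambda=b^2/(1+b-b^2)$. Determinism therefore fails on three receivers whenever $a\le b^2/(1+b)$.

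**Example 2** (Conditioning on every other link). Let $b<1/2$, and require $\Pr(Z_k=0\mid Z_j,\,j\ne k)\in[a,b]$. This implies (1), so the smaller class is determinate for $a\ge a^*$. In Theorem 4, $G$ is a nondecreasing function of $\mathbf Z$ with values in $[\lambda,1]$. The loss odds given all other links thus lie in $[\beta\lambda,\beta]$, and $\beta\lambda\to a^*$. So the smaller class is not determinate for $a<a^*/(1+a^*)$. We do not locate its threshold within this narrow interval.

## VII. THE LIMITS OF LOW-ORDER STATISTICS

For classical models, and for the identifiable JI models of [1], the distributions of receiver pairs determine the tree. This fails in every BL class, including those where WTD succeeds. A hidden load variable is enough to cause the failure.

**Theorem 6.** *Let $0<a<b<1$ and $0<\kappa<\frac12\log_2\frac{1-a}{1-b}$. For all large $D$ there are two models, on distinct binary trees with $m=3\cdot2^{D-1}$ receivers, under which every set of at most $m^\kappa$ receivers has the same joint distribution. Each is a finite mixture of classical models with all loss rates in $[a,b]$, and so belongs to $\mathcal M_{\rm BL}(a,b)$.*

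The proof is in the Appendix. It uses Chebyshev extrapolation, as in the approximate inclusion–exclusion of Linial and Nisan [15]. Any method that reads only these marginals is wrong on at least one of the two models, even with infinite data.

## VIII. CONCLUSION

We have studied topology inference when nothing is assumed about link losses except that their conditional probabilities lie in $[a,b]$. The tree is always identifiable exactly when $a\ge b^2/(1-b)$. One linear score, conditioned on two witnesses, reaches this threshold and leads to a polynomial-time algorithm. Below the threshold a link can be hidden perfectly, and from $b=1/2$ onwards an arbitrary core can be hidden.

The probe bound has the optimal order when $a\ge2a^*$ and the height is at most $1/b$. We have not shown that its dependence on $\pi$, or on the distance to the threshold, is optimal. It would also be useful to know the exact threshold when different links have different intervals.

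## APPENDIX

**Proof of Theorem 3.** Consider the tests covered by (S1) or (S2) for pairs of nodes of the true tree. This is a fixed collection of at most $2m^4$ tests. If all of them are answered correctly, then Proposition 2 and the proof of Theorem 2 apply.

Fix one such test, and let $E=\{X_w=X_{w'}=1\}$. Put

$$\phi=1-(1-2a)\psi_{j,k},\qquad \tau=2a-\varepsilon/2 .$$

By (3), $\phi\in[0,1]$. The test reports separation exactly when the sum of $(\tau-\phi)\mathbf 1_E$ over the probes is positive. By Lemma 2, the mean $\mu$ of $\phi$, given $E$ and the past, is at least $2a$ in case (S1) and at most $2a-\varepsilon$ in case (S2).

Set $W=\tau-\phi$ in case (S1) and $W=\phi-\tau$ in case (S2). An error requires the sum of $W\mathbf 1_E$ to be nonnegative. For $0\le\theta\le1$, a variable in $[0,1]$ with mean $\mu$ satisfies $\mathbb E e^{\pm\theta\phi}\le\exp(\mu(\pm\theta+\theta^2))$. In both cases it follows that

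$$\mathbb E[e^{\theta W}\mid E,\text{past}]\le\exp(-\theta\varepsilon/2+2a\theta^2).$$

Take $\theta=\varepsilon/(8a)\le 1$. The bound becomes $e^{-x}$, with $x=\varepsilon^2/(32a)\le1$. Hence

$$\mathbb E[e^{\theta W\mathbf 1_E}\mid\text{past}]\le1-\pi(1-e^{-x})\le e^{-\pi x/2}.$$

Iterated conditioning and Markov's inequality bound the error probability by $\exp(-N\pi\varepsilon^2/(64a))$. A union bound gives the stated success probability.

The algorithm creates fewer than $2m$ nodes, so it evaluates $O(m^4)$ distinct tests. With the recursion for $\psi$, each costs $O(N)$. Each of the fewer than $m$ iterations consults $O(m^4)$ stored answers. $\square$

**Proof of Proposition 3.** Divide the receivers into $m/2$ pairs. By independent fair coins, attach each pair to the child $o$ of the root, either directly or through an extra shared link. Tell the method, for each probe and receiver, whether the path from $o$ to that receiver would pass the probe. The actual observations can be simulated from this information.

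The problem now splits into $m/2$ independent binary tests. In each, the two hypotheses give the same data unless the extra link drops a probe. So each test is answered correctly with probability at most $1-\frac12(1-a)^N$, and the overall success probability is at most $\exp(-m(1-a)^N/4)$.

For this to reach $1/2$ we need $(1-a)^N\le3/m$. The claim follows from $-\ln(1-a)\le a/(1-a)$. $\square$

**Proof of Theorem 6.** Let $K$ and $K'$ be the binary cores on $\{1,2,3\}$ with clades $\{1,2\}$ and $\{2,3\}$ respectively. Put $k=\lfloor m^\kappa\rfloor$ and $y=(1-b)/(1-a)$.

*A family of bushes.* For $x\in[0,1]$ and $0\le\ell\le D$, let

$$Y_\ell(x)=1-x+x\,y^{D-\ell}.$$

In a bush with parameter $x$, links at level $\ell$ pass independently with probability $(1-a)Y_{\ell-1}(x)/Y_\ell(x)$. Since $yY_\ell\le Y_{\ell-1}\le Y_\ell$, all loss rates lie in $[a,b]$.

Let $S$ be a nonempty set of receivers in the bush, and suppose their paths use $n_\ell$ links at level $\ell$. Then $1=n_1\le\dots\le n_D=|S|$. As $Y_D=1$, a fed bush delivers the probe to all of $S$ with probability

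$$(1-a)^{\sum_\ell n_\ell}\;Y_0(x)\prod_{\ell=1}^{D-1}Y_\ell(x)^{\,n_{\ell+1}-n_\ell}.$$

This is a polynomial of degree $|S|$. It vanishes at $x_*=1/(1-y^D)$, which lies just above 1.

For a nonempty set $U\subset R$ with $|U|\le k$, let $F_U(x_1,x_2,x_3)$ be the product of these polynomials over the bushes that meet $U$. Its total degree is at most $k$. Define two operators on such polynomials:

$$AF=(1-b)F+b\,F(x_*,x_*,x_3),\qquad A'F=(1-b)F+b\,F(x_1,x_*,x_*).$$

They commute and do not increase the degree. Give both inner links the loss rate $b$. The probability that all of $U$ gets the probe is then $(1-b)AF_U$ on $K[D]$, and $(1-b)A'F_U$ on $K'[D]$.

*Extrapolation.* Interpolate at the points $\frac12(1+\cos(j\pi/k))$, $0\le j\le k$, where $\pi$ has its usual value. The Lagrange weights for evaluation at $x_*$ sum to 1 and have signs $(-1)^j$. Hence there are a number $\theta>0$ and finitely supported probability measures $\nu_\pm$ on $[0,1]$ such that

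$$F(x_*)=(1+\theta)\int F\,d\nu_+-\theta\int F\,d\nu_- \tag{10}$$

for all univariate $F$ of degree at most $k$. Taking $F(x)=T_k(2x-1)$, with $T_k$ the Chebyshev polynomial, gives

$$1+2\theta=T_k(2x_*-1)\le\cosh\big(2k\sqrt{x_*-1}\big).$$

By the choice of $\kappa$ we have $k\,y^{D/2}\to0$, so $\theta\to0$.

*The mixtures.* Let $x\sim\nu_-$ and $x'\sim\nu_\pm$ be independent. Write $\mu_\pm$ for the distribution of $(x,x',x')$, and $\mu'_\pm$ for that of $(x',x',x)$. Put $\Lambda_0=\frac12(\mu_-+\mu'_-)$ and

$$\Lambda=(1-b)\Lambda_0+b\big[(1+\theta)\mu_+-\theta\mu_-\big],\qquad \Lambda'=(1-b)\Lambda_0+b\big[(1+\theta)\mu'_+-\theta\mu'_-\big].$$

Both are probability measures once $b\theta\le(1-b)/2$, which holds for large $D$. Every one-dimensional marginal of $\Lambda_0$ is $\nu_-$. So for $F$ of total degree at most $k$, (10) gives

$$\int F\,d\Lambda=\int A'F\,d\Lambda_0,\qquad\int F\,d\Lambda'=\int AF\,d\Lambda_0 .$$

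Draw the bush parameters from $\Lambda$ on $K[D]$, and from $\Lambda'$ on $K'[D]$. Then

$$\int AF_U\,d\Lambda=\int A'AF_U\,d\Lambda_0=\int AA'F_U\,d\Lambda_0=\int A'F_U\,d\Lambda' .$$

The two models therefore have equal passage probabilities for all sets of at most $k$ receivers. By inclusion–exclusion, the joint distributions of these sets are equal. $\square$

## REFERENCES

[1] R. Bowden and D. Veitch, "Finding the right tree: Topology inference despite spatial dependencies," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[2] S. Ratnasamy and S. McCanne, "Inference of multicast routing trees and bottleneck bandwidths using end-to-end measurements," in *Proc. IEEE INFOCOM*, 1999, pp. 353–360.

[3] N. Duffield, J. Horowitz, F. Lo Presti, and D. Towsley, "Multicast topology inference from measured end-to-end loss," *IEEE Trans. Inf. Theory*, vol. 48, no. 1, pp. 26–45, 2002.

[4] D. Ghita, K. Argyraki, and P. Thiran, "Network tomography on correlated links," in *Proc. ACM IMC*, 2010, pp. 225–238.

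[5] S. Bhamidi, R. Rajagopal, and S. Roch, "Network delay inference from additive metrics," *Random Structures & Algorithms*, vol. 37, no. 2, pp. 176–203, 2010.

[6] K. D. Smith, S. Jafarpour, A. Swami, and F. Bullo, "Topology inference with multivariate cumulants: The Möbius inference algorithm," arXiv:2005.07880.

[7] J. Ni and S. Tatikonda, "Network tomography based on additive metrics," arXiv:0809.0158.

[8] M. Santha and U. Vazirani, "Generating quasi-random sequences from semi-random sources," *J. Comput. Syst. Sci.*, vol. 33, 1986.

[9] C. M. Newman and L. S. Schulman, "Infinite clusters in percolation models," *J. Stat. Phys.*, vol. 26, 1981.

[10] A. Moitra, W. Perry, and A. S. Wein, "How robust are reconstruction thresholds for community detection?" arXiv:1511.01473.

[11] F. A. Matsen and M. Steel, "Phylogenetic mixtures on a single tree can mimic a tree of another topology," arXiv:0704.2260.

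[12] D. Štefankovič and E. Vigoda, "Phylogeny of mixture models: Robustness of maximum likelihood and non-identifiable distributions," arXiv:q-bio/0609038.

[13] E. Mossel and M. Steel, "A phase transition for a random cluster model on phylogenetic trees," *Math. Biosci.*, vol. 187, 2004.

[14] F. Koehler and E. Mossel, "Reconstruction on trees and low-degree polynomials," arXiv:2109.06915.

[15] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.
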